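# STABILITY OF COMPLEX ICA WITHOUT KURTOSIS MATCHING USING NON-GRADIENT NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum likelihood (ML) updates for independent component analysis (ICA) are stable only when the score function suits the sources. We show that, in the complex domain, nonlinearities that are not the score of any density remove this requirement. All results concern the averaged dynamics. The transposed natural gradient update with the fixed nonlinearity $y+i\tau(|y|^2-2)y$ is never linearly unstable at separation, for any sources with finite fourth moments, whether sub- or super-Gaussian, circular or not. It is locally exponentially stable unless explicit moment equalities hold. For the natural gradient update itself, we give a periodic, data-independent schedule of nonlinearities that is locally exponentially stable for all circular finite-variance sources of which at most one is Gaussian. In a natural class of rotation-equivariant nonlinearities, the cubic above is the only nonlinear one with its property, and no ML score shares it. Finally, for proper sources with at most one zero kurtosis, a related quartic update separates from almost every initial point, in any dimension and for any kurtosis signs, once its gain is below a threshold that depends on the sources and that point.

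***Index Terms***— Independent component analysis, Local stability, Global convergence, Noncircularity, Wirtinger calculus

## 1. INTRODUCTION

In complex ICA one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is invertible and $\mathbf s$ has $N\ge2$ independent entries, and adapts $\mathbf W$ until $\mathbf y=\mathbf W\mathbf x$ reproduces the sources up to order and scale. The natural gradient update and its transposed form [1], [2] are

$$\Delta\mathbf W=\mu[\mathbf I-\varphi(\mathbf y)\mathbf y^H]\mathbf W,\tag{1}$$

$$\Delta\mathbf W=\mu[\mathbf I-\mathbf y\varphi(\mathbf y)^H]\mathbf W,\tag{2}$$

where $\varphi$ acts on each entry. Both are memoryless: they use one sample at a time and store only $\mathbf W$.

Li and Adalı [3], [4] extended the analysis of [1] to find when (1) is locally stable for a complex ML score. Their conditions involve the unknown source distributions, and they observed that noncircularity makes the conditions harder to meet. This leaves the question of how to choose $\varphi$ when nothing is known about the sources. For real signals, Mathis and Douglas [5] showed that no fixed nonlinearity with a convergent Taylor series suits all sources. The standard remedies estimate source statistics, such as a Hessian [1], the type of each source [6], the cumulants [7], or the score itself [8].

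In this paper, we show that complex updates can dispense with such estimates. Every real nonlinearity is a derivative, but a complex one need not be a gradient. Moreover, the Hessian in the circular example of [3] vanishes along rotations of the output phases, and such rotations do not affect separation. We therefore let the phases turn and put the nonlinear term in quadrature with the output. The stability condition, which ordinarily prescribes the sign of a moment, then involves its square.

We obtain exact local stability criteria (Theorems 1 and 2), show that our nonlinearities are forced within a natural class (Theorem 3), and prove a small-gain global convergence theorem for proper sources (Theorem 4). Non-gradient complex nonlinearities have been used before, notably analytic ones [9], but to our knowledge without a guarantee independent of the sources. The underlying mechanism, in which a rotation carries an undamped mode into a damped one, is known as stabilization by rotation [10] or hypocoercivity [11].

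## 2. COMPLEX NONLINEARITIES AND WIRTINGER CALCULUS

We consider rotation-equivariant nonlinearities $\varphi(y)=g(r)y$, where $r=|y|^2$ and $g$ is *complex* valued. With $\chi(r)=rg(r)$, the Wirtinger rules give

$$\varphi y^*=\chi(r),\qquad \frac{\partial\varphi}{\partial y}=\chi'(r),\qquad\frac{\partial\varphi}{\partial y^*}=g'(r)y^2.\tag{3}$$

The ML score $-\partial\log p/\partial y^*$ of a circular density $p$, written $\psi^*$ in [3], has real $g$.

Let $u_b$ be the solution of $u'+bu=2(r-1)$ with $u(0)=0$, that is,

$$u_0(r)=r^2-2r,\qquad u_b(r)=\frac2b\Big[r-\Big(1+\frac1b\Big)(1-e^{-br})\Big]\quad(b\ne0).\tag{4}$$

For $b\ge0$ and real $\tau$, define

$$\varphi_{b,\tau}(y)=y+i\tau\,\frac{u_b(|y|^2)}{|y|^2}\,y.\tag{5}$$

Thus $\varphi_{0,\tau}(y)=y+i\tau(|y|^2-2)y$. For $b>0$, the function $\varphi_{b,\tau}$ is smooth and has bounded first derivatives.

Our Jacobians are not Hermitian, so we use the complex Routh–Hurwitz test. If a $2\times2$ matrix has trace $T$, determinant $d$ and eigenvalues $\zeta_1,\zeta_2$, expansion shows that

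$$Q:=(\operatorname{Re}T)^2\operatorname{Re}d+\operatorname{Re}T\operatorname{Im}T\operatorname{Im}d-(\operatorname{Im}d)^2=\operatorname{Re}\zeta_1\operatorname{Re}\zeta_2\,|\zeta_1+\zeta_2^*|^2.\tag{6}$$

Both eigenvalues have positive real part if and only if $\operatorname{Re}T>0$ and $Q>0$. If $Q<0$, one has negative real part.

## 3. COMPLEX ICA UPDATES AND THEIR LINEARIZATION

All sources have zero mean and unit variance. A source $s$ is *proper* if $E\{s^2\}=0$, and *circular* if its law is invariant under rotations. As in [1], [3], we study the averaged dynamics. For $\mathbf C=\mathbf W\mathbf A$ they are

$$\dot{\mathbf C}=[\mathbf I-\mathbf F(\mathbf C)]\mathbf C,\tag{7}$$

where $\mathbf F=E\{\varphi(\mathbf y)\mathbf y^H\}$ for (1) and $\mathbf F=E\{\mathbf y\varphi(\mathbf y)^H\}$ for (2).

Let $\sigma_k>0$ solve the scale equation $\operatorname{Re}E\{\chi(\sigma_k^2|s_k|^2)\}=1$. In every case below the solution exists and is unique. Put $\boldsymbol\Sigma=\operatorname{diag}(\sigma_k)$. The set of matrices $\mathbf D\boldsymbol\Sigma$, with $\mathbf D$ diagonal and unitary, is invariant under (7), and only the phases move on it. We call this set a *separating solution*. The other separating solutions are obtained by relabeling the sources.

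Near this set write $\mathbf C=\mathbf D(\mathbf I+\mathbf Z)\boldsymbol\Sigma$, where $\mathbf Z$ has real diagonal. Since $\mathbf F(\mathbf D\mathbf C)=\mathbf D\mathbf F(\mathbf C)\mathbf D^H$, we obtain the closed equation

$$\dot{\mathbf Z}=[\mathbf I-\mathbf F((\mathbf I+\mathbf Z)\boldsymbol\Sigma)-i\boldsymbol\Theta](\mathbf I+\mathbf Z).$$

Here $i\boldsymbol\Theta=\mathbf D^{-1}\dot{\mathbf D}$ is determined by the requirement that the diagonal stay real. We call the separating solution *exponentially stable* if $\mathbf Z=\mathbf 0$ is locally exponentially stable. For a $C^1$ system that is autonomous or periodic, this is equivalent to exponential stability of the linearization.

With $y_k=\sigma_ks_k$ and $r_k=|y_k|^2$, define

$$\begin{gathered}\alpha_k=E\{y_k^2\},\quad\beta_k=E\{r_k\},\quad\gamma_k=E\{g'(r_k)y_k^2\},\\ \delta_k=E\{\chi'(r_k)\},\quad\lambda_k=E\{\chi(r_k)\}.\end{gathered}\tag{8}$$

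The bracket in the equation for $\mathbf Z$ vanishes at $\mathbf Z=\mathbf 0$, so the linearization is its differential. We compute it from (3) with $d\mathbf y=\mathbf Z\mathbf y$. Every term containing an isolated zero-mean factor drops out, and we find

$$\dot z_{kk}=-2E\{r_k\operatorname{Re}\chi'(r_k)\}\,z_{kk},\tag{9}$$

and, for $k\ne l$,

$$\dot z_{kl}=-(\delta_k\beta_lz_{kl}+\gamma_k\alpha_l^*z_{kl}^*+\lambda_kz_{lk}^*)\qquad\text{for (1)},\tag{10}$$

$$\dot z_{kl}=-(\lambda_l^*z_{kl}+\delta_l^*\beta_kz_{lk}^*+\gamma_l^*\alpha_kz_{lk})\qquad\text{for (2)}.\tag{11}$$

We will always have $\operatorname{Re}\chi'>0$, so (9) is stable and only the pairs $(z_{kl},z_{lk})$ matter. For proper sources, $\mathbf z=[z_{kl},z_{lk}^*]^T$ obeys $\dot{\mathbf z}=-\mathbf S\mathbf z$ for (1) and $\dot{\mathbf z}=-\mathbf T\mathbf z$ for (2), where

$$\mathbf S=\begin{bmatrix}\delta_k\beta_l&\lambda_k\\\lambda_l^*&\delta_l^*\beta_k\end{bmatrix},\qquad\mathbf T=\begin{bmatrix}\lambda_l^*&\delta_l^*\beta_k\\\delta_k\beta_l&\lambda_k\end{bmatrix}.\tag{12}$$

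The derivation also holds when the nonlinearity depends on the output index and on time, provided the scales $\sigma_k$ are constant.

We say that a time-invariant update is *never unstable* on a class of sources if, for every choice of sources in the class, its linearization has no eigenvalue with positive real part.

## 4. STABILITY OF THE NON-GRADIENT UPDATES

The theorems of this section are proved in Appendix A. Let

$$\kappa_k=E\{|s_k|^4\}-2,\qquad\varrho_k=|E\{s_k^2\}|.$$

For a proper source, $\kappa_k$ is the kurtosis.

**Theorem 1** *Let the sources have finite fourth moments.*

*(a) Update (2) with $\varphi(y)=y+i\tau(|y|^2-2)y$, for any real $\tau\ne0$, is never unstable. Its separating solutions are exponentially stable if and only if, for all $k\ne l$,*

$$\begin{cases}\kappa_k+\kappa_l\ne0&\text{if }\varrho_k\varrho_l=0,\\(\kappa_k,\kappa_l)\ne\pm(\varrho_k\varrho_l,\varrho_k\varrho_l)&\text{if }\varrho_k\varrho_l>0.\end{cases}\tag{13}$$

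*(b) If the sources are proper, the separating solutions of (2) with $\varphi=(1+i)\varphi_{0,-1/4}$ are exponentially stable if and only if at most one $\kappa_k$ is zero.*

The conditions of [3] are inequalities. Condition (13) excludes only equalities, and it places no restriction on the size of $\tau$.

We next turn to update (1), where finite variance is enough. For $b>0$ put

$$\nu_k(b)=E\{u_b(|s_k|^2)\}=\frac2{b^2}\Big[(1+b)E\{e^{-b|s_k|^2}\}-1\Big].\tag{14}$$

**Theorem 2** *Let the sources be proper, and let output $k$ of update (1) use $\varphi_{b(t),\tau_k(t)}$. Assume that $b$ and the $\tau_k$ are $C^1$ functions with a common period, possibly constant, and that $b>1$ and $\dot b<2(b^2-1)$. The separating solution is exponentially stable if and only if, for all $k\ne l$, the function*

$$t\mapsto\tau_k(t)\nu_k(b(t))+\tau_l(t)\nu_l(b(t))$$

*is not identically zero. In particular, for circular sources and the schedule*

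$$b(t)=3+\cos t,\qquad\tau_k(t)=1+(k/N)\sin t,\tag{15}$$

*the separating solutions are exponentially stable if and only if at most one source is Gaussian.*

The last condition is necessary for separating circular sources by any method [12]. One schedule, fixed in advance, therefore stabilizes every separable circular model of finite variance.

We now show that the functions (5) are forced. Call $\varphi$ *admissible* if

- $g\in C^1[0,\infty)$, and $g$ and $g'$ grow at most polynomially;
- $\operatorname{Re}\chi'>0$ on $(0,\infty)$, so that the output scale is unique and stable;
- $\int_0^\infty\operatorname{Re}\chi(r)e^{-r}dr=1$, which normalizes the scale of a circular Gaussian source to one.

**Theorem 3** *Let all outputs use the same fixed admissible $\varphi$, and assume that $\varphi$ is not linear. Consider sources that have densities and finite moments of all orders.*

*(a) If (1) or (2) is never unstable on identically distributed circular sources, then $\varphi=(1+i\omega)\varphi_{b,\tau}$ for some real $\omega$, $b\ge0$ and $\tau\ne0$.*

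*(b) Update (1) is never unstable on circular sources if and only if $\varphi=\varphi_{b,\tau}$ with $b\ge1$. The same holds for proper sources.*

*(c) When improper sources are allowed, update (1) is unstable for some sources, whatever $\varphi$ is. Update (2) is never unstable if and only if $\varphi=\varphi_{0,\tau}$.*

Part (a) excludes ML scores, because none of the listed functions has real $g$. Part (c) gives an exact form to the observation of [3] on noncircularity. Improper sources defeat every admissible nonlinear choice in (1), and leave only the cubic of Theorem 1(a) in (2).

Some exceptional sources are unavoidable for a fixed admissible $\varphi$. The finitely many moments (8) of a circular Gaussian can be matched by a non-Gaussian circular law, and the matrices (12) are then singular. This is why (15) varies with time.

For the global result we use a general equivariant update $\Delta\mathbf W=\mu\mathbf H_\eta(\mathbf y)\mathbf W$ in the sense of [13]. Let

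$$\mathbf B(\mathbf y)=(\|\mathbf y\|^2-N-2)\mathbf y\mathbf y^H+\mathbf I,\qquad G_{kl}(\mathbf y)=(|y_k|^2-|y_l|^2)y_ky_l^*,$$

and, with $\operatorname{diag}\mathbf B$ the diagonal part of $\mathbf B$,

$$\mathbf H_\eta=(1+i)\big[\mathbf I-\mathbf y\mathbf y^H+\eta^2\operatorname{diag}\mathbf B+i\eta^3\mathbf G\big]-i\eta^2\mathbf B.\tag{16}$$

This update is memoryless and time-invariant, and it treats all outputs alike.

**Theorem 4** *Let the sources be proper with finite fourth moments, and let at most one $\kappa_k$ be zero. There is an open set $\mathcal G$ of invertible matrices, with complement of measure zero, that has the following property. For every compact $\mathcal K\subset\mathcal G$ there is $\eta_0>0$ such that, if $0<\eta<\eta_0$ and $\mathbf C(0)\in\mathcal K$, the solution of $\dot{\mathbf C}=E\{\mathbf H_\eta(\mathbf C\mathbf s)\}\mathbf C$ separates the sources exactly: the matrix of moduli $|C_{kl}(t)|$ converges to a positive diagonal matrix times a permutation matrix.*

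The kurtoses may have any signs and may coincide. The set $\mathcal G$ depends on them, and $\eta_0$ depends on them and on $\mathcal K$. In particular, for a random initial matrix with a density, the probability of exact separation tends to one as $\eta\to0$.

## 5. EXAMPLES

Consider first the circular generalized Gaussian model of [3], with density proportional to $\exp(-a|s|^{2c})$. Its kurtosis is

$$\kappa(c)=\frac{\Gamma(1/c)\Gamma(3/c)}{\Gamma(2/c)^2}-2,$$

which is positive for $c<1$ and negative for $c>1$. By Theorem 1(b), one cubic is exponentially stable for every collection of shapes $c_1,\dots,c_N$ in which at most one equals $1$. The shapes need not be known.

For a noncircular Gaussian source, $\kappa_k=\varrho_k^2$. For two such sources, (13) reduces to $\varrho_k\ne\varrho_l$, which is exactly the separability condition of [12].

Theorem 1(a) also covers real sources and real mixing, provided $\mathbf W$ is allowed to be complex. Here $\varrho_k=1$, and (13) says that at most one source has $E\{s^4\}=3$ and at most one takes only the values $\pm1$.

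This last case shows the mechanism clearly. Take two identically distributed real sources with $K=E\{s^4\}-3$, and let $z_{12}=-z_{21}=x_1+ix_2$. Equation (11) gives $\dot x_1=-\tau Kx_2$ and $\dot x_2=-2x_2+\tau Kx_1$, so

$$\ddot x_1+2\dot x_1+\tau^2K^2x_1=0.$$

The rotation error $x_1$ produces an imaginary correlation between the outputs, and that correlation acts back on $x_1$. Each step contributes one factor $K$, so its sign cancels.

## 6. CONCLUSIONS

The need to match the nonlinearity to the sources can be removed in complex ICA by giving up the gradient structure. We found explicit nonlinearities that do this, determined exactly when they are stable, and showed that they are forced within the admissible class. For proper sources, the same mechanism yields global convergence at small gain for any kurtosis signs. We have not analyzed finite step sizes or statistical efficiency, and we do not know whether the gain in Theorem 4 can be chosen independently of the sources.

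## A. APPENDIX

### Proof of Theorem 1

**(a)** Here $\sigma_k=\beta_k=\delta_k=1$, $\lambda_k=1+i\tau\kappa_k$ and $\gamma_k=i\tau\alpha_k$. Multiplying the sources by constant phases, we may take $\alpha_k=\varrho_k$. With $\varrho=\varrho_k\varrho_l$, equation (11) becomes

$$\begin{aligned}\dot z_{kl}&=-(z_{kl}+z_{lk}^*)+i\tau(\kappa_lz_{kl}+\varrho z_{lk}),\\\dot z_{lk}&=-(z_{lk}+z_{kl}^*)+i\tau(\varrho z_{kl}+\kappa_kz_{lk}).\end{aligned}$$

The matrix multiplying $i\tau$ is real symmetric, so

$$\frac d{dt}\big(|z_{kl}|^2+|z_{lk}|^2\big)=-2|z_{kl}+z_{lk}^*|^2.$$

Hence the update is never unstable. By LaSalle's principle, exponential stability fails exactly when some nonzero solution has $z_{kl}=z$ and $z_{lk}=-z^*$ for all time. For such a solution the two equations read

$$\dot z=i\tau(\kappa_lz-\varrho z^*)=-i\tau(\kappa_kz-\varrho z^*).$$

If $\varrho=0$, a nonzero solution exists exactly when $\kappa_k+\kappa_l=0$.

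If $\varrho>0$, then $(\kappa_k+\kappa_l)z=2\varrho z^*$. This forces $\kappa_k+\kappa_l=\pm2\varrho$ and $z^*=\pm z$. The velocity $i\tau(\kappa_l\mp\varrho)z$ is perpendicular to the line $z^*=\pm z$, so it must vanish. Thus $\kappa_k=\kappa_l=\pm\varrho$. Conversely, in that case every constant $z$ on the line is a solution. This proves (13).

**(b)** The scale equation is $\beta_k/2+(\kappa_k+2)\beta_k^2/4=1$. Since $\kappa_k+2\ge1$, we have $\beta_k\le\sqrt5-1$. Put $v_k=\beta_k-1$, which vanishes exactly when $\kappa_k=0$. Then

$$\lambda_k=(1+i)(\beta_k+iv_k),\qquad\delta_k=(1+i)(1-iv_k/2).$$

Let $p=\beta_k\beta_l$, so that $0<p<8/5$. From (12),

$$\operatorname{tr}\mathbf T=2+2i(v_k-v_l),\qquad\det\mathbf T=2v_kv_l(1-p/4)+2i(v_k-v_l)(1+p/2).$$

Substitution in (6) gives

$$Q=2(1-p/4)(v_k+v_l)^2+2(1+p/4-p^2/2)(v_k-v_l)^2.$$

Both coefficients are positive for $0<p<8/5$. Hence $Q>0$ unless $v_k=v_l=0$, in which case $\det\mathbf T=0$. ∎

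### Proof of Theorem 2

The first derivatives of the nonlinearities are uniformly bounded. Finite variance and dominated convergence therefore make $\mathbf F$ continuously differentiable in $\mathbf C$. Since $\operatorname{Re}\chi(r)=r$, all scales equal one.

Put $a_k(t)=\tau_k(t)\nu_k(b(t))$. The differential equation for $u_b$ gives $E\{u_b'(r_k)\}=-b\nu_k$. Hence $\lambda_k=1+ia_k$ and $\delta_k=1-iba_k$. With $z_\pm=z_{kl}\pm z_{lk}^*$, the pair equation is

$$\dot{\mathbf z}=-z_+\begin{bmatrix}1\\1\end{bmatrix}+i\begin{bmatrix}a_k&0\\0&-a_l\end{bmatrix}\mathbf K\mathbf z,\qquad\mathbf K=\begin{bmatrix}b&-1\\-1&b\end{bmatrix}.\tag{17}$$

Consider the positive definite form

$$V=\frac2{b+1}\mathbf z^H\mathbf K\mathbf z=|z_-|^2+\xi|z_+|^2,\qquad\xi=\frac{b-1}{b+1}.$$

The second term in (17) contributes nothing to $\dot V$, because $\mathbf K\operatorname{diag}(a_k,-a_l)\mathbf K$ is Hermitian. Thus

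$$\dot V=(\dot\xi-4\xi)|z_+|^2,$$

and the hypothesis on $\dot b$ is equivalent to $\dot\xi<4\xi$. So $V$ decreases strictly over a period unless $z_+\equiv0$.

When $z_+=0$, equation (17) gives $\dot z_+=i(b+1)(a_k+a_l)z_{kl}$. A nonzero solution of a linear system never vanishes, so it can have $z_+\equiv0$ only if $a_k+a_l\equiv0$. Consequently, if $a_k+a_l\not\equiv0$, the period map is a strict contraction in the norm $V^{1/2}$, and the pair is exponentially stable. If $a_k+a_l\equiv0$, the line $z_+=0$ is invariant and $V$ is constant along it. This proves the criterion.

Schedule (15) satisfies the hypotheses. Suppose that $a_k+a_l\equiv0$ for it. Comparing the times $t$ and $-t$ gives $\nu_k+\nu_l=0$ and $k\nu_k+l\nu_l=0$ on $(2,4)$, so both functions vanish there. By (14) and uniqueness of the Laplace transform, $|s_k|^2$ and $|s_l|^2$ are standard exponential variables. A circular source with this property is Gaussian. Conversely, a circular Gaussian source has $\nu\equiv0$. ∎

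### Proof of Theorem 3

Write $\langle f\rangle=\int_0^\infty f(r)e^{-r}dr$. Since $\chi(0)=0$, we have $\langle\chi'\rangle=\langle\chi\rangle=:\lambda_0=1+i\omega$. Write $\chi=\lambda_0(f+iu)$ with $f,u$ real. Then $f(0)=u(0)=0$ and

$$\langle f\rangle=\langle f'\rangle=1,\qquad\langle u\rangle=\langle u'\rangle=0.$$

Let $\mathcal H$ be the space of bounded real functions $h$ with $\langle h\rangle=\langle h\operatorname{Re}\chi\rangle=0$. For $h\in\mathcal H$ with $\sup|h|<1$, the circular density $\pi^{-1}e^{-r}(1+h(r))$ satisfies the scale equation. It is therefore the output density, at separation, of a source in our class. We will use the fact that a continuous function of polynomial growth that is orthogonal to $\mathcal H$ is a linear combination of $1$ and $\operatorname{Re}\chi$.

**(a)** For identically distributed sources, the matrices (12) have real traces, and

$$\det\mathbf S=-\det\mathbf T=\beta^2|\delta|^2-|\lambda|^2.$$

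A negative determinant means instability. This expression must therefore keep one sign for all small $h\in\mathcal H$. It vanishes at $h=0$, so its linear term $2|\lambda_0|^2\langle h(r+f'-f)\rangle$ vanishes on $\mathcal H$. Hence

$$r+f'-f=c_0+c_1\operatorname{Re}\chi.$$

Multiply by $r-1$ and average, using $\langle(r-1)w\rangle=\langle rw'\rangle$ for $w=f$ and $w=\operatorname{Re}\chi$. The left side gives $1+(\langle rf'\rangle-1)-\langle rf'\rangle=0$. The right side gives $c_1\langle r\operatorname{Re}\chi'\rangle$, so $c_1=0$. Plain averaging then gives $c_0=1$, and $f(0)=0$ yields $f(r)=r$.

Put $q=\langle hu'\rangle$ and $v=\langle hu\rangle$. We now have

$$\beta=1+\omega v,\quad\delta=\lambda_0(1+iq),\quad\lambda=\lambda_0(\beta+iv),\quad\det\mathbf S=|\lambda_0|^2(\beta^2q^2-v^2).\tag{18}$$

Scaling $h$ toward zero shows that $q^2-v^2$ keeps one sign on $\mathcal H$. So the functionals $q$ and $v$ are linearly dependent on $\mathcal H$. Since $\langle u\rangle=\langle u'\rangle=0$, this means

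$$c_2u'+c_3u=c_4(\operatorname{Re}\chi-1)=c_4(r-1-\omega u),\qquad(c_2,c_3)\ne(0,0).$$

If $c_2=0$, evaluation at $r=0$ gives $c_4=0$. Then $u=0$ and $\varphi$ is linear, which is excluded. In particular, $v$ is not the zero functional on $\mathcal H$.

Therefore $u'+bu=2\tau(r-1)$ for some real $b$ and $\tau$, and $u=\tau u_b$ with $\tau\ne0$. For $b<0$, the function $u_b$ grows exponentially unless $b=-1$, and $u_{-1}=-2r$ violates $\langle u\rangle=0$. Thus $b\ge0$, which proves (a). We also obtain

$$q=\rho v,\qquad\rho=2\tau\omega-b.$$

**(b)** Sufficiency for proper sources follows from the form $V$ of the preceding proof when $b>1$, and from continuity of the eigenvalues when $b=1$.

For necessity, (18) gives $(1+\omega v)^2\rho^2\ge1$ for all small $v$. If $\omega=0$, this says $b\ge1$, as required. Suppose that $\omega\ne0$. The inequality then forces $\rho^2>1$. Give two sources the opposite perturbations $h$ and $-h$. For this pair,

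$$\operatorname{tr}\mathbf S=2(1+iq)(1-i\omega^2v),$$

$$\det\mathbf S=|\lambda_0|^2\big[(1+iq)^2(1-\omega^2v^2)-(1+iv)^2+\omega^2v^2\big].$$

By (6),

$$\begin{aligned}\frac Q{|\lambda_0|^2}&=4(v^2-q^2)+8(q-\omega^2v)(q-v)-4(1+\omega^2)(q-v)^2+O(v^3)\\&=-4\omega^2(\rho^2-1)v^2+O(v^3).\end{aligned}$$

This is negative for small $v\ne0$, so the pair is unstable.

**(c)** By (a), we may assume that $\varphi=\lambda_0\varphi_{b,\tau}$. Give all outputs $y=\sqrt r\,e^{i\theta}$ the density

$$\pi^{-1}e^{-r}\big[1+h(r)+2\operatorname{Re}(w(r)^*e^{2i\theta})\big],$$

where $h\in\mathcal H$, $w$ is complex, and both are uniformly small. This law has zero mean, and $\beta,\delta,\lambda$ are as in (18). Also $\alpha=\langle rw\rangle$ and $\gamma=i\lambda_0m$, where $m=\langle r(u/r)'w\rangle$.

The real plane $z_{lk}=-z_{kl}$ is invariant under (10) and (11). A map $z\mapsto az+a'z^*$ has real determinant $|a|^2-|a'|^2$. The determinant on this plane is therefore $|\lambda_0|^2\mathcal D$ for (1) and $-|\lambda_0|^2\mathcal D$ for (2), where

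$$\mathcal D=\beta^2(1+q^2)-|\beta+iv-im\alpha^*|^2.$$

Again a negative determinant means instability.

If $b>0$, then $(u/r)'$ is not constant, so $(\alpha,m)$ can be any small pair of complex numbers. With $h=0$ we get $\mathcal D=-2\operatorname{Im}(m\alpha^*)-|m\alpha|^2$, which takes both signs. Each update is thus unstable for some sources.

If $b=0$, then $m=\tau\alpha$ and $q=2\tau\omega v$, so

$$\mathcal D=4\tau^2\omega^2\beta^2v^2-(v-\tau|\alpha|^2)^2.$$

The choice $v=0$, $\alpha\ne0$ makes (1) unstable. The choice $v=\tau|\alpha|^2\ne0$ makes (2) unstable unless $\omega=0$. The remaining case is never unstable by Theorem 1(a). ∎

### Proof of Theorem 4

We reduce the dynamics twice. The first reduced flow diagonalizes Cardoso's fourth-moment matrix [14] and is a variant of a flow of Chu and Driessel [15]. The second separates sources of equal kurtosis.

We use Fenichel's theorem [16], [17] in the following form. "Smooth" means $C^n$ for a fixed $n$ that may be taken as large as needed, and additional parameters may be carried along.

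**Fenichel's theorem.** *Let $f(z,\epsilon)$ be a smooth family of vector fields. Let $\mathcal Z$ be a compact manifold, without boundary, of zeros of $f(\cdot,0)$, at each of which the Jacobian has $\operatorname{codim}\mathcal Z$ eigenvalues with negative real part. Then the basin of $\mathcal Z$ is open, and the map $\pi$ that sends a point of the basin to the limit of its orbit is a submersion. For small $\epsilon$:*

1. *There is an invariant manifold $\mathcal Z_\epsilon$, a graph over $\mathcal Z=\mathcal Z_0$ that is smooth jointly with $\epsilon$. It contains all zeros of $f(\cdot,\epsilon)$ in a fixed neighborhood of $\mathcal Z$.*
2. *For $z$ in a given compact subset of the basin, the orbit of $z$ is asymptotic to an orbit in $\mathcal Z_\epsilon$ whose initial point tends uniformly to $\pi(z)$ as $\epsilon\to0$.*
3. *The field on $\mathcal Z_\epsilon$, divided by $\epsilon$, tends in $C^1$ to the projection of $\partial_\epsilon f(\cdot,0)$ onto $T\mathcal Z$ along the stable subspace.*

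We also need two lemmas. The first combines standard facts.

**Lemma 1** *Let $\Phi$ be analytic on a compact analytic Riemannian manifold. Let $f$ be a smooth field with $d\Phi(f)\ge c\|\nabla\Phi\|^2$ and $c\|f\|\le\|\nabla\Phi\|$ for some $c>0$. Then almost every orbit converges to a critical point of $\Phi$ with negative semidefinite Hessian.*

**Proof** By the Łojasiewicz theorem for curves satisfying an angle condition [18], every orbit converges to a point, which must be critical. Let $\mathsf H$ be the Hessian of $\Phi$ and $\mathsf A$ the Jacobian of $f$ at a critical point. The first hypothesis gives $\xi^T\mathsf H\mathsf A\xi\ge c\|\mathsf H\xi\|^2$. Along $\dot\xi=\mathsf A\xi$ we thus have

$$\frac d{dt}\,\xi^T\mathsf H\xi\ge2c\|\mathsf H\xi\|^2\ge c'\,\xi^T\mathsf H\xi$$

for some $c'>0$. If $\mathsf H$ has a positive eigenvalue, it follows that $\mathsf A$ has an eigenvalue with positive real part. By the center-stable manifold theorem [19], the points whose forward orbits stay in a small neighborhood of such a critical point form a null set. Cover these critical points by countably many such neighborhoods and take preimages at integer times. ∎

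The real version of the second lemma is due to Boumal [20] and Jin [21]. We use the largest-entry direction of [21].

**Lemma 2** *Every critical point of $\Psi(\mathbf U)=\sum|U_{kl}|^4$ on $U(n)$, other than a permutation matrix with phases, has a direction of positive second derivative.*

**Proof** Choose the largest entry among those of modulus less than one. After permutations and a change of phase it is $U_{11}=a_0\in(0,1)$. Then $\mathbf U=\mathbf U(a_0)$, where

$$\mathbf U(a)=\begin{bmatrix}a&\sqrt{1-a^2}\,\mathbf r^T\\\sqrt{1-a^2}\,\mathbf c&\mathbf V-a\,\mathbf c\mathbf r^T\end{bmatrix}$$

and $\mathbf r,\mathbf c$ are unit vectors. Unitarity at $a_0$ gives $\mathbf V\mathbf r^*=\mathbf 0$ and $\mathbf c^H\mathbf V=\mathbf 0$, so $\mathbf U(a)$ is unitary for all $a\in(0,1)$.

The lower right block contributes a convex function of $a$ to $\Psi$. Let $\ell=\sum|r_j|^4+\sum|c_j|^4$. The choice of $a_0$ gives $\ell\le2a_0^2/(1-a_0^2)$. At $a_0$, therefore,

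$$\frac{d^2\Psi}{da^2}\ge12a_0^2+(12a_0^2-4)\ell\ge12a_0^2-4(1-a_0^2)\ell\ge4a_0^2>0.\qquad∎$$

*Step 1: the averaged field.* Let $\mathbf R=\mathbf C\mathbf C^H$. For proper sources,

$$E\{y_ky_l^*|y_m|^2\}=R_{kl}R_{mm}+R_{km}R_{ml}+\sum_j\kappa_jC_{kj}C_{lj}^*|C_{mj}|^2.\tag{19}$$

Hence $E\{\mathbf H_\eta\}$ does not depend on the phases of the columns $\mathbf c_j$ of $\mathbf C$, and we work modulo these phases. Write $\mathbf C=\mathbf P\mathbf U$ with $\mathbf P=\mathbf R^{1/2}$. Then $\mathbf U$ lies in the compact quotient $\mathcal F$ of $U(N)$ by column phases. If $\dot{\mathbf U}=\boldsymbol\Omega\mathbf U$, a term $i\mathbf U\boldsymbol\Lambda\mathbf U^H$ in $\boldsymbol\Omega$, with $\boldsymbol\Lambda$ real and diagonal, causes no motion on $\mathcal F$. We call it a *phase term*.

Let $\mathbf M=\mathbf U\operatorname{diag}(\kappa_j)\mathbf U^H$ and $\boldsymbol\Delta=\operatorname{diag}\mathbf M$, and write $[\cdot,\cdot]$ and $\{\cdot,\cdot\}$ for the commutator and anticommutator. By (19),

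$$\begin{aligned}\bar{\mathbf B}:=E\{\mathbf B\}&=(\mathbf R-\mathbf I)^2+(\operatorname{tr}\mathbf R-N)\mathbf R+\mathbf C\operatorname{diag}(\kappa_j\|\mathbf c_j\|^2)\mathbf C^H\\&=\mathbf M+\{\mathbf P-\mathbf I,\mathbf M\}+\mathbf U\boldsymbol\Lambda\mathbf U^H+O(\|\mathbf P-\mathbf I\|^2),\end{aligned}\tag{20}$$

with $\boldsymbol\Lambda$ real, diagonal and $O(\|\mathbf P-\mathbf I\|)$. At $\mathbf P=\mathbf I$, the mean of $\mathbf G$ is the skew-Hermitian matrix $\mathbf J$ with entries

$$J_{kl}=\sum_j\kappa_jU_{kj}U_{lj}^*(|U_{kj}|^2-|U_{lj}|^2).$$

*Step 2: reduction to $\mathcal F$.* For the moment treat $\epsilon=\eta^2$ as a parameter independent of $\eta$. Define the Hermitian matrix

$$\mathbf N=\mathbf I-\mathbf R+\epsilon E\{\operatorname{diag}\mathbf B+i\eta\mathbf G\}.$$

The flow is $\dot{\mathbf C}=((1+i)\mathbf N-i\epsilon\bar{\mathbf B})\mathbf C$. In polar form it reads

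$$\dot{\mathbf R}=\{\mathbf N,\mathbf R\}+i[\mathbf N,\mathbf R]-i\epsilon[\bar{\mathbf B},\mathbf R],\tag{21}$$

$$\{\boldsymbol\Omega-i\mathbf N+i\epsilon\bar{\mathbf B},\,\mathbf P\}=[\mathbf N,\mathbf P].\tag{22}$$

At $\epsilon=0$ we have $\dot{\mathbf R}=2(\mathbf I-\mathbf R)\mathbf R$. The manifold $\mathbf P=\mathbf I$ consists of equilibria, has normal eigenvalues $-2$, and attracts every invertible $\mathbf C$. Let $\pi_1$ be its limit map. Fenichel's theorem gives an invariant graph over $\mathcal F$ on which $\mathbf P-\mathbf I$ and its derivative along $\mathcal F$ are $O(\epsilon)$.

On this graph, (22) gives $\boldsymbol\Omega=O(\epsilon)$. Hence $\dot{\mathbf R}=O(\epsilon^2)$, and (21) gives $\mathbf N=O(\epsilon^2)$. It follows that

$$\mathbf R=\mathbf I+\epsilon\mathbf Y+O(\epsilon^2),\qquad\mathbf Y=\boldsymbol\Delta+i\eta\mathbf J,$$

and that $\boldsymbol\Omega=-i\epsilon\mathbf M+O(\epsilon^2)$. The leading part is a phase term. So the speed on $\mathcal F$ is $O(\epsilon^2)$, and in fact $\dot{\mathbf R}=O(\epsilon^3)$. Now (21) gives

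$$2\mathbf N=i\epsilon^2[\mathbf M,\mathbf Y]+O(\epsilon^3).$$

Inserting this and (20) in (22), we find, up to phase terms,

$$\boldsymbol\Omega=\tfrac12\epsilon^2\big([\mathbf Y,\mathbf M]-i\{\mathbf Y,\mathbf M\}\big)+O(\epsilon^3).$$

Set $\epsilon=\eta^2$ and rescale time by $\eta^4/2$. The field on $\mathcal F$ is then smooth in $\eta$ and is given by $\boldsymbol\Omega_1+\eta\boldsymbol\Omega_2+O(\eta^2)$, where

$$\boldsymbol\Omega_1=[\boldsymbol\Delta,\mathbf M]-i\{\boldsymbol\Delta,\mathbf M\},\qquad\boldsymbol\Omega_2=\{\mathbf J,\mathbf M\}+i[\mathbf J,\mathbf M].\tag{23}$$

*Step 3: the flow $\boldsymbol\Omega_1$.* Under this flow, $\mathbf M$ moves on its unitary orbit according to

$$\dot{\mathbf M}=[[\boldsymbol\Delta,\mathbf M],\mathbf M]-i[\boldsymbol\Delta,\mathbf M^2].\tag{24}$$

Let $\Phi=\frac12\sum_kM_{kk}^2$. In the metric that the orbit inherits as a quotient of $U(N)$, we have $\|\nabla\Phi\|=\|[\boldsymbol\Delta,\mathbf M]\|$. The last term in (24) has zero diagonal, so $\dot\Phi=\|[\boldsymbol\Delta,\mathbf M]\|^2$. Also $[\boldsymbol\Delta,\mathbf M^2]=\{[\boldsymbol\Delta,\mathbf M],\mathbf M\}$, so both hypotheses of Lemma 1 hold.

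At a critical point with $M_{kl}\ne0$ for some $k\ne l$, we have $M_{kk}=M_{ll}$. A rotation through $\theta$ in the $(k,l)$ plane, with a suitable phase, then increases $\Phi$ by $|M_{kl}|^2\sin^22\theta$. By Lemma 1, almost every orbit of (24) tends to a diagonal matrix.

At a diagonal matrix $\operatorname{diag}(m_k)$, the tangent coordinates of the orbit are the entries $M_{kl}$ with $m_k\ne m_l$. The linearization of (24) multiplies them by

$$-(m_k-m_l)^2-i(m_k^2-m_l^2).$$

Let $\mathcal Z\subset\mathcal F$ be the set where $\mathbf M$ is diagonal. It is the preimage of a finite set under the submersion $\mathbf U\mapsto\mathbf M$, and on it $\boldsymbol\Omega_1=-2i\mathbf M^2$ is a phase term. Thus $\mathcal Z$ satisfies the hypotheses of Fenichel's theorem, now with parameter $\eta$, and its basin has full measure. Let $\pi_2$ be its limit map. If all kurtoses are equal, then $\mathcal Z=\mathcal F$ and $\pi_2$ is the identity.

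*Step 4: the flow on $\mathcal Z$.* On $\mathcal Z$, the matrix $\mathbf U$ is block diagonal up to permutations, with one unitary block for each distinct kurtosis $\kappa$. The matrix $\mathbf J$ has the same blocks, and $\mathbf M=\kappa\mathbf I$ on each of them. So $\boldsymbol\Omega_2=2\kappa\mathbf J$ on each block. This field is tangent to $\mathcal Z$ and is therefore the limiting field in item 3 of Fenichel's theorem.

On a block, differentiation gives $\kappa\,d\Psi(\boldsymbol\Omega\mathbf U)=2\operatorname{Re}\operatorname{tr}(\mathbf J^H\boldsymbol\Omega)$. Hence $\boldsymbol\Omega_2$ is the gradient of $\kappa^2\Psi$. By hypothesis, every block of size at least two has $\kappa^2>0$. Lemmas 1 and 2 show that almost every orbit on $\mathcal Z$ tends to the class of a permutation matrix. These points are hyperbolic sinks, because

$$\Psi(e^{\boldsymbol\Omega})=n-2\|\boldsymbol\Omega\|^2+O(\|\boldsymbol\Omega\|^3)$$

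for skew-Hermitian $\boldsymbol\Omega$ with zero diagonal. Let $\mathcal B\subset\mathcal Z$ be the union of their basins.

*Step 5: conclusion.* Put $\mathcal G=\pi_1^{-1}(\pi_2^{-1}(\mathcal B))$. Preimages of null sets under submersions are null, so $\mathcal G$ is open and has full measure.

Fix a compact $\mathcal K\subset\mathcal G$. For small $\eta$, the twice-reduced field, after rescaling time, is $C^1$-close to $\boldsymbol\Omega_2$. It therefore has exactly one zero near each permutation matrix, and these zeros together attract a fixed neighborhood of $\pi_2(\pi_1(\mathcal K))$. Applying item 2 of Fenichel's theorem twice, we see that every orbit starting in $\mathcal K$ converges to one of these zeros.

It remains to check that the zeros separate exactly. Let $\mathbf C=\boldsymbol\Sigma\boldsymbol\Pi$, with $\boldsymbol\Pi$ a permutation matrix and $\boldsymbol\Sigma=\operatorname{diag}(\sigma_k)$. By (19), $E\{\mathbf H_\eta\}$ is diagonal, and its real part has entries $1-\sigma_k^2+\eta^2\bar B_{kk}$. The implicit function theorem gives $\sigma_k=1+O(\eta^2)$ at which these entries vanish. Modulo column phases, this $\mathbf C$ is an equilibrium of the full flow. By item 1 it lies on both invariant manifolds, so it is the unique zero near $\boldsymbol\Pi$. ∎

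## B. REFERENCES

[1] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[2] T. P. von Hoff, A. G. Lindgren, and A. N. Kaelin, "Transpose properties in the stability and performance of the classic adaptive algorithms for blind source separation and deconvolution," *Signal Processing*, vol. 80, 2000.

[3] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[4] H. Li and T. Adalı, "Algorithms for complex ML ICA and their stability analysis using Wirtinger calculus," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[5] H. Mathis and S. C. Douglas, "On the existence of universal nonlinearities for blind source separation," *IEEE Trans. Signal Processing*, vol. 50, pp. 1007–1016, 2002.

[6] T.-W. Lee, M. Girolami, and T. J. Sejnowski, "Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources," *Neural Computation*, vol. 11, pp. 417–441, 1999.

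[7] S. Cruces, L. Castedo, and A. Cichocki, "Robust blind source separation algorithms using cumulants," *Neurocomputing*, vol. 49, pp. 87–118, 2002.

[8] D. Watts and J. H. Manton, "FastICA with learned scores from the empirical characteristic function," arXiv:2604.22125, 2026.

[9] V. Calhoun and T. Adalı, "Complex infomax: Convergence and approximation of infomax with complex nonlinearities," *J. VLSI Signal Processing*, vol. 44, 2006.

[10] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, pp. 412–438, 2007.

[11] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[12] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness, and separability," *IEEE Trans. Information Theory*, vol. 52, pp. 1017–1029, 2006.

[13] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, pp. 3017–3030, 1996.

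[14] J.-F. Cardoso, "Source separation using higher order moments," in *Proc. ICASSP*, 1989.

[15] M. T. Chu and K. R. Driessel, "The projected gradient method for least squares matrix approximations with spectral constraints," *SIAM J. Numer. Anal.*, vol. 27, pp. 1050–1060, 1990.

[16] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[17] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Springer, 1977.

[18] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

[19] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[20] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (online post), 2024.

[21] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.
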